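\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[comma]{natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathcal{I}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\tS}{\widetilde{\Sigma}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}

\title{Convergence rates of alternating I-divergence minimization and of EM at singular factor analysis models}
\author{Claude}
\date{Autonomous unpublished manuscript}

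\begin{document}
\maketitle

\begin{abstract}
Given a positive definite $n\times n$ matrix $\hS$, the alternating minimization algorithm of Finesso and Spreij and the EM algorithm both search for the $k$-factor model $HH^\top+D$ closest to $\hS$ in I-divergence. We study their speed when $D$ becomes singular. For alternating minimization, whatever $\hS$ and the initial model, the I-divergence after $t$ steps exceeds its limit by at most $(k+o(1))/(2t)$. If the iterates start with $D>0$ and converge to a nondegenerate local minimizer with $n_2\ge1$ zeros on the diagonal of $D$, the excess is asymptotic to $n_2/(2t)$. For EM, from almost every initial model near such a minimizer, the excess has exact order $t^{-\min(1,2\alpha)}$, with an explicit $\alpha$ that depends on the data. For all $1\le k\le n-2$ there are open sets of matrices $\hS$ for which $\alpha$ is arbitrarily small at the unique global minimizer. These examples come from a closed form solution of the approximation problem for $k=n-2$.
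\end{abstract}

\section{Introduction}\label{sec:intro}

A factor analysis (FA) model describes an $n$-dimensional random vector as
\[
Y=HX+\eps,
\]
where $X$ is standard normal of dimension $k<n$ and $\eps$ is an independent normal noise with diagonal covariance $D$. The covariance of $Y$ is then $HH^\top+D$. To fit the model to a given matrix $\hS>0$ one minimizes the I-divergence $\ii(\hS||HH^\top+D)$. When $\hS$ is a sample covariance, this is maximum likelihood estimation.

The classical iterative method is the EM algorithm of \citet{rt}. By lifting the problem to a larger space, \citet{fs} obtained an alternating minimization (AM) algorithm in the style of \citet{ct}, see also \citet{fs16}. They showed that EM results from the same construction when one of the two partial minimizations is constrained. For this reason they expected AM to perform better, and their numerical examples agree. They also analysed the models with singular $D$, the Heywood cases, which are common in practice \citep{joreskog}, and described what AM does when it is started at such a model.

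The present paper asks how fast the two algorithms \emph{approach} a singular model. We find that AM obeys a law that does not depend on the data, and that EM does not. Let $f_t$ be the I-divergence after $t$ steps and $f_\infty$ its limit. For every $\hS>0$ and every initial model with finite I-divergence, AM satisfies
\begin{equation}\label{eq:intro}
\limsup_{t\to\infty}\;t\,(f_t-f_\infty)\le \frac k2 .
\end{equation}
No regularity or identifiability assumption is needed. If the iterates start with $D>0$ and converge to a nondegenerate local minimizer with $n_2\ge 1$ zero noise variances, then $t(f_t-f_\infty)\to n_2/2$. For EM, started at almost any point near the same minimizer, $f_t-f_\infty$ has exact order $t^{-\min(1,2\alpha)}$, where $\alpha$ is computed from $\hS$ and the Lagrange multipliers of the constraint $D\ge 0$. For $1\le k\le n-2$ the constant in~(\ref{eq:intro}) is attained and $\alpha$ can be arbitrarily small, even at a unique global minimizer. Thus AM may reach accuracy $\epsilon$ in about $k/(2\epsilon)$ steps while EM needs an arbitrarily high power of $1/\epsilon$. All these statements are asymptotic, and in~(\ref{eq:intro}) the limit $f_\infty$ need not be the global minimum.

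The AM algorithm can be viewed as a parameter expanded EM algorithm in the sense of \citet{lrw}. Their comparison with EM, like the rate theory of \citet{dlr}, is based on the linearized iteration. At a singular model both linearizations have the eigenvalue $1$, so that it does not yield rates. Slow convergence of EM near Heywood cases is well documented numerically, see \citet{zyj}. \citet{adachi} proved that EM keeps $D$ positive, and a numerical follow-up \citep{bhmk} observed that the reciprocal of a vanishing variance grows linearly with $t$. That EM barely moves the loadings when the noise is small was shown by \citet{pwh}, and our exponent $\alpha$ measures the cumulative effect of this phenomenon. Bounds of order $1/t$ are known for measures of stationarity, see \citet{kks} for EM in exponential families and \citet{km} for a different FA algorithm with $D$ bounded away from zero. They do not bound $f_t-f_\infty$. We know of no earlier counterpart of~(\ref{eq:intro}) or of the exponent $\alpha$.

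Section~\ref{sec:model} recalls the algorithms and rewrites them in terms of the gradient, and Section~\ref{sec:problem} poses the problem. The bound~(\ref{eq:intro}) is proved in Section~\ref{sec:all}. Section~\ref{sec:regular} gives the exact asymptotics of AM at a nondegenerate singular minimizer, and Section~\ref{sec:em} does the same for EM. In Section~\ref{sec:examples} we solve the approximation problem for $k=n-2$ and construct the examples. The Appendix contains two auxiliary results and the more technical proofs.

\section{The model and the algorithms}\label{sec:model}

Fix $\hS>0$ of size $n\times n$ and $1\le k<n$. For $H\in\R^{n\times k}$ and $D=\diag(d_1,\dots,d_n)$ write $\Sigma=HH^\top+D$. The pair $(H,D)$ is \emph{admissible} if $D\ge0$ and $\Sigma>0$. The objective function is
\begin{equation}\label{eq:f}
f(H,D)=\ii(\hS||\Sigma)=\frac12\log\frac{|\Sigma|}{|\hS|}-\frac n2+\frac12\tr(\Sigma^{-1}\hS)=\frac12\sum_{j=1}^n\psi(\sigma_j),
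\end{equation}
where $\sigma_1\ge\dots\ge\sigma_n$ are the eigenvalues of $\hS^{-1}\Sigma$ and $\psi(\sigma)=\log\sigma+1/\sigma-1$. It is nonnegative and real analytic wherever $\Sigma>0$, also if some $d_i$ are negative. By the last expression in~(\ref{eq:f}), the admissible pairs with $f$ at most a given constant form a compact set.

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or of the entries of a matrix, and $\Delta(M)$ is the diagonal part of $M$. The letters $c$ and $C$ denote positive constants that may change from line to line. Put
\[
G=\Sigma^{-1}-\Sigma^{-1}\hS\Sigma^{-1},\qquad U=GH,\qquad R=I-H^\top U,\qquad B=\hS\Sigma^{-1}H .
\]
Differentiation of~(\ref{eq:f}) gives $\nabla_Hf=U$ and $\partial f/\partial d_i=G_{ii}/2$. At an admissible pair $R$ is the sum of the nonnegative definite matrices $I-H^\top\Sigma^{-1}H$ and $H^\top\Sigma^{-1}\hS\Sigma^{-1}H$. They have no common nonzero null vector, hence $R>0$. The following are Algorithms 5.1 and 6.1 of \citet{fs}. A plus sign marks the next iterate, and square roots are symmetric.

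\begin{algorithm}[AM]
$H_+=BR^{-1/2}$ and $D_+=\Delta(\hS-BR^{-1}B^\top)$.
\end{algorithm}

\begin{algorithm}[EM]
$H_+=BR^{-1}$ and $D_+=\Delta(\hS-BR^{-1}B^\top)$.
\end{algorithm}

\begin{lemma}\label{lem:grad}
The updates of $H$ can be written as
\begin{equation}\label{eq:H}
H_+=HR^{1/2}-DUR^{-1/2}\quad\text{\rm(AM)},\qquad\qquad H_+=H-DUR^{-1}\quad\text{\rm(EM)}.
\end{equation}
In both algorithms
\begin{equation}\label{eq:d}
d_i^+=\rho_id_i,\qquad \rho_i=1-d_i\,(G+UR^{-1}U^\top)_{ii}.
\end{equation}
\end{lemma}

\begin{proof}
From $\hS=\Sigma-\Sigma G\Sigma$ we get $B=H-\Sigma U=HR-DU$, which gives~(\ref{eq:H}). Moreover
\begin{align*}
\hS&=HRH^\top-HU^\top D-DUH^\top+D-DGD,\\
BR^{-1}B^\top&=HRH^\top-HU^\top D-DUH^\top+DUR^{-1}U^\top D,
\end{align*}
and subtraction gives~(\ref{eq:d}).
\end{proof}

The difference between the algorithms is visible in~(\ref{eq:H}). When $d_i$ is small EM hardly changes the $i$-th row of $H$, whereas AM still acts on it through $R^{1/2}$.

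We also need a lower bound for the gain in one step, including the case in which only some of the $d_i$ are updated. Let $\phi(\rho)=\rho-1-\log\rho$. For $J\subset\{1,\dots,n\}$ let $D^J$ be the diagonal matrix with entries $d_i^+$ for $i\in J$ and $d_i$ otherwise.

\begin{lemma}\label{lem:gain}
Let $(H,D)$ be admissible. Then all $\rho_i$ are positive and, for both algorithms, $(H_+,D^J)$ is admissible. For AM
\begin{equation}\label{eq:gain}
f(H,D)-f(H_+,D^J)\ge\ii(R||I)+\frac12\tr(DUR^{-1}U^\top)+\frac12\sum_{i\in J}\phi(\rho_i).
\end{equation}
For EM the same inequality holds without the term $\ii(R||I)$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:tech}.
\end{proof}

\section{Problem statement}\label{sec:problem}

Let $(H_t,D_t)$ be the iterates of one of the algorithms, started at an admissible pair, and let $\Sigma_t=H_tH_t^\top+D_t$. By Lemma~\ref{lem:gain} the values $f_t=f(H_t,D_t)$ decrease to a limit $f_\infty$, and $D_0>0$ implies $D_t>0$ for all $t$. A limit point of $D_t$ may nevertheless be singular.

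\begin{problem}
Determine the rate at which $f_t-f_\infty$ tends to zero, for AM and for EM, when $D_t$ has a singular limit point.
\end{problem}

A first observation is that in this situation neither algorithm can have an exponent better than~$1$.

\begin{proposition}\label{prop:lower}
For either algorithm, if $D_0>0$ and $f_t-f_\infty=O(t^{-1-\delta})$ for some $\delta>0$, then $D_t$ converges to a nonsingular matrix.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:gain}, $\sum_{t\ge T}\phi(\rho_{i,t})\le2(f_T-f_\infty)$. Hence $\rho_{i,t}\to1$, and $\phi(\rho_{i,t})\ge\frac14\log^2\rho_{i,t}$ for large $t$. For large $T$ the Cauchy--Schwarz inequality gives
\[
\sum_{T\le t<2T}|\log\rho_{i,t}|\le\big(8T(f_T-f_\infty)\big)^{1/2}=O(T^{-\delta/2}).
\]
Summing over the powers $T$ of $2$ shows that $\log d_{i,t}$ has a finite limit.
\end{proof}

\section{A bound valid for all data}\label{sec:all}

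In this section we show that AM always achieves the exponent $1$, with a constant that only counts the zeros of $D$.

\begin{theorem}\label{thm:all}
Let $\hS>0$ and start AM at any admissible pair. Let $m$ be the largest number of zeros on the diagonal of a limit point of $D_t$. Then $m\le k$ and
\[
\limsup_{t\to\infty}\;t\,(f_t-f_\infty)\le\frac m2 .
\]
If $f_\infty=0$, the bound improves to $m/8$.
\end{theorem}

Call an admissible pair \emph{stationary} if $U=0$ and $d_iG_{ii}=0$ for all $i$. By Lemma~\ref{lem:grad} such a pair is fixed by both algorithms. Inequality~(\ref{eq:gain}) accounts for only half of the decrease produced by a vanishing $d_i$. The next lemma recovers the other half.

\begin{lemma}\label{lem:sharp}
Let $(H^*,D^*)$ be stationary and $Z=\{i:d_i^*=0\}$. Let $u$ be the vector with entries $u_i=d_i\,\partial f/\partial d_i$, $i\in Z$, and let $w$ be the gradient of $f$ with respect to $H$ and the $d_i$, $i\notin Z$. There is $c_0>0$ such that, for every $\epsilon>0$, the AM step satisfies
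\[
f(H,D)-f(H_+,D_+)\ge(2-\epsilon)\|u\|^2+c_0\|w\|^2
\]
at all admissible pairs close enough to $(H^*,D^*)$.
\end{lemma}

\begin{proof}
Let $J$ be the complement of $Z$. We first update $H$ and the $d_i$, $i\in J$. Near $(H^*,D^*)$ the matrix $R$ is close to $I$ and the $\rho_i$ are close to $1$. The first two terms on the right of~(\ref{eq:gain}) add up to at least $c(\|H^\top U\|^2+\|DU\|^2)$. This is at least $c\|U\|^2$, because $\Sigma U=H(H^\top U)+DU$. For $i\in J$ the variance $d_i$ is bounded away from zero, so that~(\ref{eq:d}) gives $G_{ii}^2\le C(\phi(\rho_i)+\|U\|^4)$. Hence, for some $c_0>0$,
\begin{equation}\label{eq:half1}
f(H,D)-f(H_+,D^J)\ge2c_0\|w\|^2 .
\end{equation}
Next we update the $d_i$, $i\in Z$. Let $\bar d$ be the largest of them. By~(\ref{eq:d}),
\[
d_i^+-d_i=-2d_iu_i+O(\bar d^{\,2}\|w\|^2),\qquad i\in Z.
\]
By Lemma~\ref{lem:grad} the whole step has length $O(\|u\|+\|w\|)$. On the segment from $(H_+,D^J)$ to $(H_+,D_+)$ the derivative $\partial f/\partial d_i$ therefore differs from its value at $(H,D)$ by $O(\|u\|+\|w\|)$. The mean value theorem yields
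\begin{equation}\label{eq:half2}
f(H_+,D^J)-f(H_+,D_+)=2\|u\|^2+O\big(\bar d\,(\|u\|^2+\|w\|^2)\big).
\end{equation}
Add~(\ref{eq:half1}) and~(\ref{eq:half2}), and note that $\bar d\to0$ as $(H,D)\to(H^*,D^*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
The iterates stay in a compact set of admissible pairs. Let $(H^*,D^*)$ be a limit point. With $J=\{1,\dots,n\}$, the right hand side of~(\ref{eq:gain}) is continuous and tends to zero along the iterates, so it vanishes at $(H^*,D^*)$. There we have $H^\top U=0$ and $DU=0$, hence $\Sigma U=0$, and also $\rho_i=1$ for all $i$. Thus $(H^*,D^*)$ is stationary. The rows of $H^*$ indexed by $Z=\{i:d_i^*=0\}$ are linearly independent, because their Gram matrix is a principal submatrix of $H^*H^{*\top}+D^*>0$. This proves $m\le k$.

Let $\kappa=\frac12$ if $f_\infty=0$ and $\kappa=1$ otherwise. Lemma~\ref{lem:loj} of the Appendix, applied to $f-f_\infty$, shows that for $0<\epsilon<1$ we have, near $(H^*,D^*)$,
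\[
|f-f_\infty|\le(\kappa+\epsilon)\sqrt m\,\|u\|+\epsilon\|w\| .
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:sharp},
\[
\big(f(H,D)-f_\infty\big)^2\le\Big(\frac{(\kappa+\epsilon)^2m}{2-\epsilon}+\frac{\epsilon^2}{c_0}\Big)\big(f(H,D)-f(H_+,D_+)\big).
\]
Fix $\Lambda>\kappa^2m/2$. Since $c_0$ does not depend on $\epsilon$, every limit point has an open neighbourhood in which this inequality holds with the first factor on the right replaced by $\Lambda$. By compactness the iterates eventually stay in the union of these neighbourhoods. Therefore $a_t=f_t-f_\infty$ satisfies $a_t^2\le\Lambda(a_t-a_{t+1})$ for large $t$. Either $a_t$ is eventually zero, or $1/a_{t+1}-1/a_t\ge1/\Lambda$ for large $t$. In both cases $\limsup ta_t\le\Lambda$.
\end{proof}

\begin{remark}
Up to the term that is quadratic in $U$, update~(\ref{eq:d}) reads $d_i^+=d_i-2d_i^2\,\partial f/\partial d_i$. This is a step in the affine scaling direction of \citet{dikin}, and $m/(2t)$ is analogous to the gap along the central path of a linear program. For the related method of mirror descent with a logarithmic barrier see \citet{dmt}. What distinguishes AM is~(\ref{eq:half1}): the step in the other variables does not degenerate at the boundary. For EM this inequality fails.
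\end{remark}

\section{Regular minimizers with singular $D$}\label{sec:regular}

We now compute exact asymptotics at minimizers that satisfy the usual nondegeneracy conditions.

\subsection{Local coordinates}

Both algorithms commute with $H\mapsto HQ$ for orthogonal $Q$, and they preserve the rank of $H$. They therefore act on the pairs $(\ch,D)$ with $\ch=HH^\top$ of rank $k$. The matrices $\ch$ of this kind form an analytic manifold, on which $H$ can locally be chosen as an analytic function of $\ch$. The words \emph{almost every} refer to Lebesgue measure in local coordinates or, equivalently, in the variables $(H,D)$.

Partition all matrices according to $n=n_1+n_2$, with $1\le n_2\le k$. In this section and the next ones $H_1,H_2$ are the row blocks of $H$ and $D_1,D_2$ the diagonal blocks of $D$. Where $\ch_{22}>0$, the matrix $\ch$ is parametrized by $\ch_{22}$, by $\beta=\ch_{12}\ch_{22}^{-1}$ and by $\widetilde\ch=\ch_{11}-\ch_{12}\ch_{22}^{-1}\ch_{21}$, which has rank $k-n_2$. Similarly put $\widehat\beta=\hS_{12}\hS_{22}^{-1}$ and $\tS_{11}=\hS_{11}-\hS_{12}\hS_{22}^{-1}\hS_{21}$. Lemma~7.5 of \citet{fs} states that, for admissible pairs with $D_2=0$,
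\begin{equation}\label{eq:split}
f=\ii(\hS_{22}||\ch_{22})+\widetilde f(\beta,\widetilde\ch,D_1),
\end{equation}
where
\[
\widetilde f=\ii(\tS_{11}||\widetilde\ch+D_1)+\frac12\tr\big((\widetilde\ch+D_1)^{-1}(\beta-\widehat\beta)\hS_{22}(\beta-\widehat\beta)^\top\big).
\]

\begin{definition}\label{def:regular}
An admissible pair $(\ch^*,D^*)$ is a \emph{regular singular minimizer} if, after reordering the variables,
\begin{itemize}
\item[(i)] $\ch^*$ has rank $k$, $D_1^*>0$ and $D_2^*=0$, with $n_2\ge1$;
\item[(ii)] the restriction of $f$ to the face $D_2=0$ has zero gradient and positive definite Hessian at $(\ch^*,D^*)$;
\item[(iii)] the last $n_2$ diagonal entries $g_1,\dots,g_{n_2}$ of $G$ at $(\ch^*,D^*)$ are positive.
\end{itemize}
\end{definition}

Conditions (ii) and (iii) are the second order sufficient condition and strict complementarity. Fix such a pair, with value $f^*$ and covariance $\Sigma^*=\ch^*+D^*$. It is stationary. By~(\ref{eq:split}) we have $\ch_{22}^*=\hS_{22}$ and $\beta^*=\widehat\beta$, and $\widetilde f$ has a nondegenerate local minimum. The Morse lemma provides analytic coordinates $y$ for $(\beta,\widetilde\ch,D_1)$ in which $\widetilde f=f^*+\|y\|^2$. We complete them to coordinates $x=(y,e,z)$, centred at the minimizer, by
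\[
e=\hS_{22}^{-1/2}\ch_{22}\hS_{22}^{-1/2}-I,\qquad z_i=g_i\,d_{n_1+i}\quad(1\le i\le n_2).
\]
Since $\ii(I||I+e)=\frac14\|e\|^2+O(\|e\|^3)$, we obtain
\begin{equation}\label{eq:exp}
f-f^*=\|y\|^2+\big(\tfrac14+O(\|x\|)\big)\|e\|^2+\sum_{i=1}^{n_2}\big(\tfrac12+O(\|x\|)\big)z_i .
\end{equation}
For both algorithms~(\ref{eq:d}) gives
\begin{equation}\label{eq:z}
z_i^+=z_i-z_i^2\big(1+O(\|x\|)\big),\qquad\text{hence}\qquad \frac1{z_i^+}=\frac1{z_i}+1+O(\|x\|)\quad\text{if }z_i\ne0 .
\end{equation}

By~(\ref{eq:exp}) the origin is a strict local minimizer among admissible pairs. It follows that it is \emph{stable} for both algorithms: iterates that start close enough to it remain in any prescribed small closed ball $V$. Indeed, choose a smaller ball $V'$ that is mapped into $V$. For small $\delta>0$ the set of admissible points of $V$ with $f<f^*+\delta$ lies in $V'$. Since $f$ does not increase, this set is mapped into itself.

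\subsection{Asymptotic properties of alternating minimization}

\begin{proposition}\label{prop:am}
Let $(\ch^*,D^*)$ be a regular singular minimizer. AM converges to it from every sufficiently close initial pair with $D_0>0$. Whenever AM converges to it and $D_0>0$,
\[
f_t-f^*=\frac{n_2}{2t}+O\Big(\frac{\log t}{t^2}\Big),\qquad d_{n_1+i,t}=\frac1{g_it}+O\Big(\frac{\log t}{t^2}\Big),\qquad\|\Sigma_t-\Sigma^*\|=O\Big(\frac1t\Big).
\]
\end{proposition}

\begin{proof}
Replace $(y,e)$ with Morse coordinates $v$, so that $f=f^*+\|v\|^2$ on the invariant face $z=0$. On this face the gradient $w$ of Lemma~\ref{lem:sharp} satisfies $\|w\|\ge c\|v\|$, because $(H,D_1)\mapsto v$ is a submersion. That lemma then gives $\|v_+\|\le\theta\|v\|$ for $z=0$, with some $\theta<1$. By smoothness,
\[
\|v_+\|\le\theta\|v\|+C\|z\|
\]
near the origin. By stability it suffices to consider iterates that remain in a small ball. There the increments of $1/z_{i,t}$ lie in $[\frac12,2]$, by~(\ref{eq:z}). Hence $z_t=O(1/t)$, and then $v_t=O(1/t)$. A second application of~(\ref{eq:z}) gives $1/z_{i,t}=t+O(\log t)$. The assertions follow from this and~(\ref{eq:exp}).
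\end{proof}

Each vanishing variance thus contributes $1/(2t)$ to the excess. Its multiplier $g_i$ cancels.

\section{Comparison with the EM algorithm}\label{sec:em}

Under EM the variances vanish at the same speed as under AM. The block $\ch_{22}$, however, moves only by amounts proportional to $D_2$. The following lemma makes this precise.

\begin{lemma}\label{lem:em}
Near a regular singular minimizer the EM step satisfies, for some $\theta<1$,
\begin{align}
\|y_+\|&\le\theta\|y\|+C\|z\|,\label{eq:y}\\
e_+&=e-P(z)e-eP(z)+O\big(\|z\|(\|y\|+\|z\|)\big),\label{eq:e}
\end{align}
where $P(z)=\hS_{22}^{-1/2}\diag(z_i/g_i)\,\hS_{22}^{-1/2}$. These relations and~(\ref{eq:z}) also hold for the holomorphic extension of the step to small complex $x$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:tech}.
\end{proof}

Since $z_{i,t}$ will be close to $1/t$, the decay of $e_t$ is governed by the operator $\cl e=Pe+eP$ on symmetric matrices, where $P=P(1,\dots,1)$. Its smallest eigenvalue is twice that of $P$, namely
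\begin{equation}\label{eq:alpha}
\alpha=\frac{2}{\lambda_{\max}\big(\diag(g_1,\dots,g_{n_2})\,\hS_{22}\big)} .
\end{equation}

\begin{theorem}\label{thm:em}
Let $(\ch^*,D^*)$ be a regular singular minimizer. It has a neighbourhood $\mathcal N$ such that EM converges to it from every initial pair in $\mathcal N$ with $D_0>0$. Whenever EM converges to it and $D_0>0$, one has $t\,d_{n_1+i,t}\to1/g_i$ and the following hold.
\begin{itemize}
\item[(a)] If $\alpha>\frac12$, then $t(f_t-f^*)\to n_2/2$.
\item[(b)] If $\alpha\le\frac12$, there is $A\ge0$, depending on the initial pair, such that
\[
f_t-f^*=\frac{n_2}{2t}+\frac{A+o(1)}{t^{2\alpha}} .
\]
\item[(c)] If $\alpha<1$, then $t^\alpha\|\Sigma_t-\Sigma^*\|$ has a finite limit $A'$.
\end{itemize}
The constants $A$ and $A'$ are positive for almost every initial pair in $\mathcal N$ with $D_0>0$.
\end{theorem}

\begin{proof}
The linear term in~(\ref{eq:e}) has the form $\sum_iz_i\cl_ie$, where the $\cl_i$ are self-adjoint and nonnegative and add up to $\cl$. By Lemma~\ref{lem:em} we can therefore apply Lemma~\ref{lem:rec} of the Appendix. Let $V$ be the neighbourhood given there. By stability there is an open ball $\mathcal N$, in the coordinates $x$, from whose admissible points the iterates remain in $V$. Part~(a) of Lemma~\ref{lem:rec} gives convergence from $\mathcal N$.

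Any sequence of iterates that converges to the minimizer eventually remains in $V$. If $D_0>0$, it thus satisfies $tz_{i,t}\to1$ and $y_t=O(1/t)$, and~(\ref{eq:exp}) becomes
\[
f_t-f^*=\frac{n_2+o(1)}{2t}+\big(\tfrac14+o(1)\big)\|e_t\|^2 .
\]
If $\alpha>\frac12$, then $\|e_t\|^2=o(1/t)$, which proves (a). If $\alpha<1$, then $t^\alpha e_t$ has a limit $\xi$. This gives (b), with $A=\|\xi\|^2/4$. Moreover $t^\alpha x_t\to(0,\xi,0)$, so that $t^\alpha(\Sigma_t-\Sigma^*)$ converges to a matrix with lower right block $\hS_{22}^{1/2}\xi\,\hS_{22}^{1/2}$. This proves (c), with $A'>0$ if $\xi\ne0$.

Finally, by part~(b) of Lemma~\ref{lem:rec}, $\xi$ is an analytic function of the initial pair on the connected set $\mathcal N\cap\{z>0\}$ and is not identically zero there. Its zero set has measure zero.
\end{proof}

\begin{remark}
For $\frac12<\alpha<1$ the two algorithms have asymptotically the same excess I-divergence. Yet $\|\Sigma_t-\Sigma^*\|$ is $O(1/t)$ for AM and, from almost every nearby start, of order $t^{-\alpha}$ for EM. \citet[Section~8]{fs} report runs with nearly equal divergences and quite different matrices. Theorem~\ref{thm:em} exhibits one mechanism with this effect, although we do not claim that it is the one at work in their runs.
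\end{remark}

\begin{remark}
A small exponent requires strong correlations. Let $n_2=1$, and let $r^2$ be the squared multiple correlation, under $\Sigma^*$, of the last variable with the others. The matrices $\Sigma^*$ and $\hS$ have the same last column, so the Cauchy--Schwarz inequality gives $(\Sigma^{*-1}\hS\Sigma^{*-1})_{nn}\hS_{nn}\ge1$. Hence
\[
\frac2\alpha=g_1\hS_{nn}\le\Sigma^*_{nn}(\Sigma^{*-1})_{nn}-1=\frac{r^2}{1-r^2},
\]
and $\alpha<\frac12$ is possible only if $r^2>0.8$.
\end{remark}

\section{Explicit examples}\label{sec:examples}

It remains to show that regular singular minimizers with $n_2=k$ and small $\alpha$ exist, and that they can be global minimizers.

For $n_2=k$ one has $\widetilde\ch=0$. By~(\ref{eq:split}) the unique minimizer on the face $D_2=0$ is then given by
\begin{equation}\label{eq:explicit}
\ch_{22}=\hS_{22},\qquad\beta=\widehat\beta,\qquad D_1=\Delta(\tS_{11}),
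\end{equation}
as observed in Remark~7.7 of \citet{fs}. We call it the \emph{explicit solution} supported on the first $n_1$ variables. Its value is $\ii(\tS_{11}||\Delta(\tS_{11}))$. The Hessian of~(\ref{eq:split}) at this point is block diagonal in $\ch_{22}$, $\beta$ and $D_1$, with positive definite blocks, so (i) and (ii) of Definition~\ref{def:regular} hold. In the variables $(Y_1-\widehat\beta Y_2,Y_2)$ the matrices $\hS$ and $\Sigma$ become $\diag(\tS_{11},\hS_{22})$ and $\diag(D_1,\hS_{22})$. Denoting the columns of $\widehat\beta$ by $\widehat\beta_i$, we find
\begin{equation}\label{eq:g}
g_i=\widehat\beta_i^\top D_1^{-1}(D_1-\tS_{11})D_1^{-1}\widehat\beta_i .
\end{equation}

\subsection{The best approximation with $n-2$ factors}

Let $k=n-2\ge1$ and $K=\hS^{-1}$. A theorem of \citet{reiersol} says that $\hS$ has no exact model with $n-2$ factors if and only if all entries of $K$ can be made positive by changing the signs of some variables, see \citet[Theorem~2]{ngtb}. Sign changes do not affect the approximation problem. The next result therefore covers every case in which the minimum is not zero.

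\begin{proposition}\label{prop:closed}
Let $k=n-2\ge1$ and assume that all entries of $K$ are positive. Put $\pi_{ij}=K_{ij}/\sqrt{K_{ii}K_{jj}}$ and $\pi=\min_{i\ne j}\pi_{ij}$. Then
\[
\min_{H,D}\,\ii(\hS||HH^\top+D)=-\frac12\log(1-\pi^2).
\]
The minimizers $(\ch,D)$ are exactly the explicit solutions supported on the pairs $\{i,j\}$ with $\pi_{ij}=\pi$. Each of them is a regular singular minimizer with $n_2=k$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:tech}.
\end{proof}

If $K$ has unit diagonal and $K_{12}=\pi$, the multipliers of the solution supported on $\{1,2\}$ are, as computed in that proof,
\begin{equation}\label{eq:gK}
g_{l-2}=\frac{2\pi\,(K_{1l}-\pi K_{2l})(K_{2l}-\pi K_{1l})}{1-\pi^2},\qquad l=3,\dots,n .
\end{equation}

\subsection{Arbitrarily small exponents}

\begin{theorem}\label{thm:sep}
Let $1\le k\le n-2$ and $0<\delta<1$. There is a nonempty open set of matrices $\hS>0$ with the following properties. The global minimizer $(\ch^*,D^*)$ is unique, and it is a regular singular minimizer with $n_2=k$ and $2\alpha<\delta$. For almost every initial pair near it with $D_0>0$ there is $A>0$ such that
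\[
f_t-f^*\sim\frac k{2t}\quad\text{for AM},\qquad\qquad f_t-f^*\sim\frac A{t^{2\alpha}}\quad\text{for EM}.
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:am} and Theorem~\ref{thm:em} only the statements about the minimizer need proof.

First let $n=k+2$ and $\frac12<\tau<1$. Let $K$ be symmetric with unit diagonal and
\[
K_{12}=\tfrac12,\qquad K_{1l}=K_{2l}=\tfrac12\sqrt{3\tau},\qquad K_{ll'}=\tau\qquad(l,l'\ge3,\ l\ne l').
\]
The Schur complement of the upper left $2\times2$ block is $(1-\tau)I$. Hence $K>0$, and $\hS=K^{-1}$ has $\hS_{22}=(1-\tau)^{-1}I$. The minimum $\pi=\frac12$ is attained only at $\{1,2\}$, so by Proposition~\ref{prop:closed} the minimizer is unique and regular. From~(\ref{eq:gK}) and~(\ref{eq:alpha}) we get $g_i=\tau/4$ and $\alpha=8(1-\tau)/\tau$. Choose $\tau$ so close to $1$ that $2\alpha<\delta$.

If $n>k+2$, append $n-k-2$ independent variables of unit variance. The I-divergence is the sum of that of the first $k+2$ variables and a nonnegative conditional term. It is minimal precisely when the first $k+2$ variables carry the minimizer just found and $\Sigma=\diag(\Sigma^*,I)$. The first $k+2$ rows of $H$ then have rank $k$ and are orthogonal to the remaining rows, which must vanish. The minimizer is thus again unique. It is the explicit solution with the same zeros, and by~(\ref{eq:g}) it has the same $g_i$ and the same $\alpha$.

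Finally we perturb $\hS$. By compactness and uniqueness, all global minimizers for a nearby matrix are close to the unperturbed one. There $\partial f/\partial d_i>0$ for the $k$ indices with $d_i^*=0$, so that these variances vanish at every global minimizer. The minimizer is therefore the explicit solution~(\ref{eq:explicit}). Its multipliers and its exponent $\alpha$ depend continuously on $\hS$.
\end{proof}

In particular, for $k\le n-2$ the constant $k/2$ in~(\ref{eq:intro}) is the best possible, and there is no $\delta>0$ such that EM satisfies $f_t-f_\infty=O(t^{-\delta})$ for all data.

\subsection{Three variables}

Take $n=3$, $k=1$ and
\[
\hS=\begin{pmatrix}1&s&r\\ s&1&r\\ r&r&1\end{pmatrix},\qquad r=0.99,\quad s=0.97 .
\]
After a change of sign of the third variable Proposition~\ref{prop:closed} applies, with $\pi_{12}\approx0.51$ and $\pi_{13}=\pi_{23}\approx0.87$. The best model has $H=(r,r,1)^\top$ and $D=\diag(1-r^2,1-r^2,0)$. By~(\ref{eq:g}),
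\[
g_1=\frac{2r^2(r^2-s)}{(1-r^2)^2}\approx50,\qquad 2\alpha=\frac4{g_1}\approx0.08 .
\]
Asymptotically, AM halves its excess I-divergence when the number of iterations is doubled. From almost every nearby start, EM has to multiply the number of iterations by $2^{1/(2\alpha)}\approx5800$ to do the same.

\appendix

\section{An inequality for analytic functions}\label{app:loj}

The following lemma is a coordinatewise variant of an inequality of \citet{bl}. Its proof uses the curve selection lemma \citep{loj}: if a point lies in the closure of a semianalytic set, there is a real analytic curve that passes through the point at $s=0$ and lies in the set for small $s>0$.

\begin{lemma}\label{lem:loj}
Let $F(y,z)$ be real analytic near the origin of $\R^p\times\R^m$, with $F(0)=0$. Let $\kappa=1$, or let $\kappa=\frac12$ and assume that $F\ge0$ near the origin. For every $\epsilon>0$ there is a neighbourhood of the origin in which
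\[
|F|\le(\kappa+\epsilon)\sum_{i=1}^m\Big|z_i\frac{\partial F}{\partial z_i}\Big|+\epsilon\,\|\nabla_yF\| .
\]
\end{lemma}

\begin{proof}
Since $\epsilon$ is arbitrary, we may use the $\ell^1$-norm of $\nabla_yF$. The set where the inequality fails is then semianalytic. Suppose that the origin lies in its closure, and select a curve $(y(s),z(s))$ as above. Along it $F=as^q+O(s^{q+1})$, with $a\ne0$ and $q\ge1$. Because the inequality fails, $\nabla_yF$ and all $u_i=z_i\,\partial F/\partial z_i$ are $O(s^q)$.

Discard the indices for which $z_i(s)$ vanishes identically. For the others let $p_i$ be the order of $z_i(s)$ at $0$, so that $sz_i'(s)=(p_i+O(s))z_i(s)$. The chain rule gives
\[
qF+O(s^{q+1})=s\frac{dF}{ds}=\sum_ip_iu_i+O(s^{q+1}).
\]
The terms with $p_i>\kappa q$ are $o(s^q)$. For $\kappa=1$ this is clear. For $\kappa=\frac12$ it follows from the bound $\|\nabla F\|\le C\sqrt F$, which holds locally for every smooth nonnegative function. Hence
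\[
|F|\le\kappa\sum_i|u_i|+o(s^q)\le\frac\kappa{\kappa+\epsilon}|F|+o(s^q),
\]
which contradicts $a\neq0$.
\end{proof}

\section{A recursion with slow variables}\label{app:rec}

\begin{lemma}\label{lem:rec}
Let $x=(y,e,z)\mapsto x_+$ be real analytic near the origin of a product of three Euclidean spaces. Assume that its holomorphic extension satisfies~(\ref{eq:z}), (\ref{eq:y}) with $\theta<1$, and
\[
e_+=e-\sum_iz_i\cl_ie+O\big(\|z\|(\|y\|+\|z\|)\big).
\]
Here the $\cl_i$ are self-adjoint and nonnegative, and $\cl=\sum_i\cl_i$ has smallest eigenvalue $\alpha>0$. There is a real neighbourhood $V$ of the origin such that the following hold for the orbits that start with all $z_i>0$ and remain in $V$.
\begin{itemize}
\item[(a)] $tz_{i,t}\to1$, $y_t=O(1/t)$, and $e_t=O(t^{-a})$ for every $0<a<\min(\alpha,1)$.
\item[(b)] If $\alpha<1$, then $\xi=\lim t^\alpha e_t$ exists. It is real analytic on every open set of initial points of such orbits, and there are such initial points arbitrarily close to the origin with $\xi\ne0$.
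\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: convergence.} If $V$ is small, the increments of $1/z_{i,t}$ lie in $[\frac12,2]$. Thus $z_{i,t}$ is positive and of exact order $1/t$, and $y_t=O(1/t)$. Since $\sum_iz_i\cl_i\ge(\min_iz_i)\cl$, for large $t$ we have
\[
\|e_{t+1}\|\le(1-c/t)\|e_t\|+O(t^{-2}),
\]
so that $e_t\to0$. Now~(\ref{eq:z}) gives $tz_{i,t}\to1$. Then~(\ref{eq:y}) gives $\limsup t\|y_t\|\le M_0$, with $M_0$ independent of the orbit.

\emph{Step 2: invariant complex domains.} Let $\eta=\frac12\min(\alpha,1)$. We shall first choose a large $M>M_0$ and then a small $\epsilon>0$. For any integer $T\ge\epsilon^{-2}$ and $t\ge T$ put $b_t=\epsilon(T/t)^\eta$. Note that $b_t\le\epsilon$ and $1/t\le\epsilon b_t$. Let $W_t$ be the open set of complex $x$ with
\[
\|y\|<M/t,\qquad\|e\|<b_t,\qquad|1/z_i-t|<Mtb_t\quad\text{for all }i .
\]
We claim that $W_t$ is mapped into $W_{t+1}$. If $\epsilon$ is small in terms of $M$, then on $W_t$
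\[
|z_i|\le2/t,\qquad|z_i-1/t|\le2Mb_t/t,\qquad\|x\|\le2b_t .
\]
Hence, with $C_1$ independent of $M$, $\epsilon$ and $T$,
\[
\|y_+\|\le(\theta M+C_1)/t,\qquad|1/z_i^+-(t+1)|<Mtb_t+C_1b_t .
\]
We have $(t+1)b_{t+1}-tb_t\ge(1-\eta)b_{t+1}\ge b_t/4$. The first and third conditions for $W_{t+1}$ therefore hold if $M\ge4C_1/(1-\theta)$ and $\epsilon$ is small. Fix such an $M$. From now on the constants do not depend on $\epsilon$ or $T$. On $W_t$,
\begin{equation}\label{eq:lin}
\|e_+-(I-\cl/t)e\|\le C_2\big(b_t\|e\|/t+t^{-2}\big).
\end{equation}
For small $\epsilon$ it follows that
\[
\|e_+\|\le\Big(1-\frac{\alpha-2C_2\epsilon}t\Big)b_t<\Big(1-\frac\eta t\Big)b_t\le b_{t+1},
\]
which proves the claim. Since $b_T=\epsilon$, every orbit considered in Step~1 has $x_T\in W_T$ if $T$ is chosen large enough.

\emph{Step 3: asymptotics of $e_t$.} Let $x_T\in W_T$. Fix $a$ with $0<a\le\alpha$ and $a<1$, and put $F_t=(t/T)^ae_t$. From~(\ref{eq:lin}),
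\[
F_{t+1}=\Big(I-\frac{\cl-aI}t\Big)F_t+r_t,\qquad\|r_t\|\le C_3\Big(\frac{b_t}t\|F_t\|+\frac{t^{a-2}}{T^a}\Big).
\]
The operator in front of $F_t$ has operator norm at most $1$. Moreover $\|F_T\|<\epsilon$ and
\[
\sum_{t\ge T}\frac{b_t}t\le C\epsilon,\qquad\sum_{t\ge T}\frac{t^{a-2}}{T^a}\le\frac CT\le C\epsilon^2 .
\]
The discrete Gronwall inequality gives $\|F_t\|\le C\epsilon$, which completes the proof of (a). It also shows that $\sum_t\|r_t\|$ converges uniformly on $W_T$, with sum at most $C_4\epsilon^2$.

Let now $a=\alpha<1$, and let $\Pi$ be the orthogonal projection onto the kernel of $\cl-\alpha I$. We have $\|(I-\Pi)F_{t+1}\|\le(1-c/t)\|(I-\Pi)F_t\|+\|r_t\|$, so that $(I-\Pi)F_t\to0$. On the other hand $\Pi F_{t+1}=\Pi F_t+\Pi r_t$. Thus $\Pi F_t$ converges uniformly on $W_T$ to a holomorphic function $F_\infty$ of $x_T$, and
\[
\|F_\infty-\Pi e_T\|\le C_4\epsilon^2 .
\]
Hence $\xi=T^\alpha F_\infty(x_T)$ exists. It is analytic in $x_0$, because $W_T$ is open and $x_T$ is analytic in $x_0$.

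Finally take the real point $x_T\in W_T$ with $y=0$, all $z_i=1/T$, and $e=\Pi e$ of norm $\epsilon/2$. For small $\epsilon$ it is as close to the origin as we wish, its orbit remains in $V$, and $F_\infty\ne0$. Using it as the initial point only shifts the time index, which does not change $\lim t^\alpha e_t$.
\end{proof}

\section{Proofs of the technical results}\label{app:tech}

\noindent{\sc Proof of Lemma~\ref{lem:gain}.} \emph{The gain in one step.} We use the lifting of \citet[Section~4]{fs}. Assume first that $D>0$, and let $(Y,X)$ be zero mean normal with covariance
\[
\Omega=\begin{pmatrix}\hS&B\\B^\top&R\end{pmatrix}.
\]
We have $R-B^\top\hS^{-1}B=I-H^\top\Sigma^{-1}H=(I+H^\top D^{-1}H)^{-1}$. Hence $\Omega>0$, and therefore $D_+>0$.

For $L\in\R^{n\times k}$, diagonal $D'>0$ and $S>0$, let $\Phi(L,D',S)$ be the I-divergence from $\Omega$ to the joint covariance of $(Y,X)$ in the model $Y=LX+\eps$, where $X$ and $\eps$ have covariances $S$ and $D'$. Conditioning on $Y$ shows that
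\[
\Phi(L,D',S)\ge\ii(\hS||LSL^\top+D'),\qquad\Phi(H,D,I)=f(H,D).
\]
The equality holds because $X$ given $Y$ has the same law under $\Omega$ as in the model $(H,D,I)$. Conditioning on $X$ gives instead, with $L_+=BR^{-1}$,
\[
\Phi(L,D',S)=\text{const}+\ii(R||S)+\frac12\sum_i\Big(\log d_i'+\frac{d_i^++\big((L-L_+)R(L-L_+)^\top\big)_{ii}}{d_i'}\Big).
\]
Since $H-L_+=DUR^{-1}$, we obtain
\[
\Phi(H,D,I)-\Phi(L_+,D^J,S)=\ii(R||I)-\ii(R||S)+\frac12\tr(DUR^{-1}U^\top)+\frac12\sum_{i\in J}\phi(\rho_i).
\]
The choice $S=R$ gives the assertion for AM, and $S=I$ gives it for EM.

If $D$ is singular, apply the result to $D+\epsilon I$ and let $\epsilon\downarrow0$. The updates are continuous on admissible pairs. The values $f(H_+,D^J)$ and $\phi(\rho_i)$ remain bounded. In the limit the new pair is therefore admissible, the $\rho_i$ are positive, and the inequality persists. \hfill$\square$

\medskip
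\noindent{\sc Proof of Lemma~\ref{lem:em}.} \emph{Local form of the EM step.} Let $U_1,U_2$ be the row blocks of $U$. On the face $z=0$ the EM step preserves $D_2$ and $H_2$, hence also $e$. For $i\le n_1$ we have $1-\rho_i=d_i(G_{ii}+O(\|U_1\|^2))$. Thus~(\ref{eq:split}) and Lemma~\ref{lem:gain} give, on this face and near the minimizer,
\[
\|y\|^2-\|y_+\|^2\ge c\Big(\|U_1\|^2+\sum_{i\le n_1}G_{ii}^2\Big)\ge c\,\big\|\nabla_{(H_1,D_1)}\widetilde f\,\big\|^2 .
\]
For fixed $H_2$ the map $(H_1,D_1)\mapsto y$ is a submersion. Indeed, after a rotation we may write $H_2=(0\;\;H_{22})$ with $H_{22}$ invertible, and $H_1=(H_{11}\;\;H_{12})$. Then $\beta=H_{12}H_{22}^{-1}$ and $\widetilde\ch=H_{11}H_{11}^\top$, where $H_{11}$ has full column rank. Since $\widetilde f=f^*+\|y\|^2$, the gradient above has norm at least $c\|y\|$. Hence $\|y_+\|\le\theta_0\|y\|$ on the face, for some $\theta_0<1$.

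It follows that $y_+$ vanishes identically for $y=0$, $z=0$, and that its derivative $J_0$ with respect to $y$ at the origin has operator norm at most $\theta_0$. By analyticity,
\[
y_+=J_0y+O(\|x\|\,\|y\|+\|z\|)
\]
for real and complex $x$. This proves~(\ref{eq:y}) for any $\theta\in(\theta_0,1)$.

By~(\ref{eq:H}) the new value of $H_2$ is $H_2-D_2U_2R^{-1}$. Therefore
\begin{equation}\label{eq:h22}
\ch_{22}^+=\ch_{22}-D_2N-N^\top D_2+O(\|z\|^2),\qquad N=U_2R^{-1}H_2^\top .
\end{equation}
The matrix $N$ is invariant under rotations of $H$, so it is an analytic function of $x$. We compute it for $y=0$, $z=0$. There the gradient of $\widetilde f$ vanishes, and differentiation of~(\ref{eq:split}) with respect to $H$ gives
\[
U_1=0,\qquad U_2=(\ch_{22}^{-1}-\ch_{22}^{-1}\hS_{22}\ch_{22}^{-1})H_2 .
\]
Hence $U_2H_2^\top=I-\ch_{22}^{-1}\hS_{22}$ and $RH_2^\top=H_2^\top-H_2^\top U_2H_2^\top=H_2^\top\ch_{22}^{-1}\hS_{22}$. Consequently
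\[
N=U_2H_2^\top\hS_{22}^{-1}\ch_{22}=\hS_{22}^{-1}\ch_{22}-I=\hS_{22}^{-1/2}e\,\hS_{22}^{1/2}.
\]
For general small $x$, real or complex, this holds up to $O(\|y\|+\|z\|)$. Insert it into~(\ref{eq:h22}) and multiply by $\hS_{22}^{-1/2}$ on both sides to get~(\ref{eq:e}). Relation~(\ref{eq:z}) holds for complex $x$ because the diagonal of $G+UR^{-1}U^\top$ is analytic in $x$. \hfill$\square$

\medskip
\noindent{\sc Proof of Proposition~\ref{prop:closed}.} \emph{The optimum for $k=n-2$.} After rescaling the variables we may assume that $K$ has unit diagonal, so that $\pi\le K_{ij}<1$ for $i\ne j$. The explicit solution supported on $\{i,j\}$ has
\begin{equation}\label{eq:pair}
\tS_{11}=\begin{pmatrix}1&K_{ij}\\K_{ij}&1\end{pmatrix}^{-1}=\frac1{1-K_{ij}^2}\begin{pmatrix}1&-K_{ij}\\-K_{ij}&1\end{pmatrix},
\end{equation}
and its value is $-\frac12\log(1-K_{ij}^2)$.

Let now $(H,D)$ be any admissible pair, and let $\gamma_1\ge\gamma_2$ be the two largest eigenvalues of $KD$. Since $\Sigma-D$ is nonnegative definite of rank at most $k$, Weyl's inequalities give $\sigma_j\ge\gamma_j\ge\sigma_{j+k}>0$ for $j=1,2$. Put $j'=j$ if $\gamma_j\ge1$ and $j'=j+k$ otherwise. The indices $1'$ and $2'$ are distinct. The function $\psi$ decreases on $(0,1]$ and increases on $[1,\infty)$, so that $\psi(\sigma_{j'})\ge\psi(\gamma_j)$. With $\lambda=\gamma_2/\gamma_1$ we obtain from~(\ref{eq:f})
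\begin{equation}\label{eq:ratio}
2f(H,D)\ge\psi(\gamma_1)+\psi(\gamma_2)\ge\log\frac{(1+\lambda)^2}{4\lambda}.
\end{equation}
The last step is the inequality $s-1\ge\log s$ at $s=\frac12(\gamma_1^{-1}+\gamma_2^{-1})$.

We claim that $\lambda\le(1-\pi)/(1+\pi)$. This is an instance of the inequality of \citet{hopf} for positive matrices. We give a proof because we need the case of equality. Restrict all indices to $E=\{j:d_j>0\}$. The restriction of $KD$ has positive entries and the same nonzero eigenvalues as $KD$. Let $u>0$ be its Perron vector and $v$ an eigenvector for $\gamma_2$. The matrix $Q_{ij}=K_{ij}d_ju_j/(\gamma_1u_i)$ is stochastic, and the nonconstant vector $h_j=v_j/u_j$ satisfies $Qh=\lambda h$.

Let $h$ be largest at $i$ and smallest at $l$. Put $J=\{j\in E:Q_{ij}>Q_{lj}\}$, $p=\sum_{j\in J}Q_{ij}$ and $q=\sum_{j\in J}Q_{lj}$. Then
\[
\lambda(h_i-h_l)=\sum_j(Q_{ij}-Q_{lj})h_j\le(p-q)(h_i-h_l).
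\]
Thus $0<\lambda\le p-q$, and $J$ is a nonempty proper subset of $E$. Let $a=\sqrt{p(1-q)}$ and $b=\sqrt{q(1-p)}$. We have $a+b\le1$ by the Cauchy--Schwarz inequality, and
\begin{equation}\label{eq:odds}
\frac{a^2}{b^2}=\frac{\sum_{j\in J}K_{ij}d_ju_j}{\sum_{j\in J}K_{lj}d_ju_j}\cdot\frac{\sum_{j\in E\setminus J}K_{lj}d_ju_j}{\sum_{j\in E\setminus J}K_{ij}d_ju_j}\le\frac1{\pi^2}.
\end{equation}
The claim follows, since
\[
\lambda\le p-q=a^2-b^2\le\frac{a-b}{a+b}\le\frac{1-\pi}{1+\pi}.
\]

The right hand side of~(\ref{eq:ratio}) is strictly decreasing in $\lambda\in(0,1]$. Hence $2f\ge-\log(1-\pi^2)$, and equality requires equality in~(\ref{eq:odds}). In that case $K_{ij}=1$ and $K_{lj}=\pi$ for all $j\in J$, while $K_{lj}=1$ for all $j\in E\setminus J$. So $E=\{i,l\}$ and $K_{il}=\pi$. The only minimizer on the corresponding face is the explicit solution.

It remains to check (iii) of Definition~\ref{def:regular}. Let the optimal pair be $\{1,2\}$. The column of $\widehat\beta$ that belongs to the variable $l\ge3$ is $-\tS_{11}(K_{1l},K_{2l})^\top$. Inserting this and~(\ref{eq:pair}) into~(\ref{eq:g}) gives~(\ref{eq:gK}). Both differences in~(\ref{eq:gK}) are positive, because $K_{1l}$ and $K_{2l}$ lie in $[\pi,1)$. \hfill$\square$

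\end{document}
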